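# Deep State-Feedback Control of Arbitrary Nonlinear Systems: Regret Bounds and Their Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient agnostic regret bounds for neural controllers are known when the dynamics are linear, the costs are convex, and the network reads the disturbances instead of the state. We remove all three restrictions. We give a black-box reduction from episodic control with arbitrary adversarial dynamics and bounded costs to online convex optimization. It competes with every Gaussian state-feedback policy whose mean is a wide deep ReLU network near initialization. In polynomial time, it attains regret $O(\sqrt T)$ when episodes are revealed in hindsight, and $T^{1/2+o(1)}$ with no model and bandit feedback.

The price of this generality is subexponential in the horizon $K$. For a fixed policy class, $\exp(\tilde O(\sqrt K))$ episodes and operations suffice to reach any constant average regret. This exponent is essentially optimal: unconditionally under bandit feedback, and assuming the hardness of noisy parity under full information. Under the same assumption, the best polynomial-time regret against robust deterministic controllers is $T/(\log T)^{1+o(1)}$, and the lower bound already holds for a fixed stable linear system with convex costs.

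## 1 Introduction

Chen, Minasyan, Lee and Hazan (2021) reduced online learning of wide networks to online convex optimization (OCO) and derived regret bounds for neural controllers. Their motivation was nonlinear control, with adversarial disturbances and without realizability. Their control theorem, however, needs linear dynamics, convex costs, and a network whose inputs are past disturbances. Together, these conditions make the cost of an episode convex in the network's outputs.

This convexity is lost once the network reads the state, because each output then changes the later inputs. Nonlinear dynamics or nonconvex costs destroy it as well. We ask whether an efficient learner can still compete with the best network in hindsight.

The answer is yes, with no structural assumption on the system. The expected cost of a policy is always linear in the law of its trajectory. We represent these laws as linear functionals in a Hilbert space, run OCO there, and round each iterate to a causal controller. The main difficulty is to keep the norm of the representation small.

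The results are as follows.

- **A reduction for general control.** For arbitrary dynamics and bounded costs, we obtain regret $O(\sqrt T)$ with full information and $T^{1/2+o(1)}$ with bandit feedback (Theorem 3.1). The state dimension enters only through the size of the network.
- **Subexponential dependence on the horizon.** Average regret $\varepsilon$ is reached in time $\exp(\tilde O(\Lambda\sqrt{\log(K/\varepsilon)}))$, up to polynomial factors. Here $\Lambda\propto\sqrt K$ is the quantity defined below.
- **Nearly matching lower bounds.** Bandit learners need $e^{\Omega(\Lambda)}$ episodes (Theorem 6.1). With full information, the exponent $\Lambda\sqrt{\log(1/\varepsilon)}$ is optimal up to a power $1-o(1)$ if noisy parity is hard (Theorem 6.2).
- **A separation between state and disturbance feedback.** For linear controllers, disturbance feedback approximates stable state feedback (Agarwal et al., 2019). For neural controllers the two benchmarks differ sharply. Polynomial-time regret against robust deterministic state feedback is $T/(\log T)^{1+o(1)}$ under the same hardness assumption (Corollary 3.1 and Theorem 6.3).

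Our learner is improper: it plays a randomized, history-dependent controller built from the gradients of the initial network. As in Chen et al., the benchmark networks lie near initialization. The constants in our bounds are superpolynomial, which Section 6 shows to be necessary.

### 1.1 The signal-to-noise ratio: a complexity notion

**Definition 1.1.** An *affine Gaussian class* consists of the policies that respond to an observation $x$ with the input
$$v\sim\mathcal N\big(b(x)+\Psi(x)\theta,\ \sigma^2I_d\big),\qquad \theta\in\mathbb R^P,\ |\theta|\le1,$$
where $b$ and $\Psi$ are known. Its *signal-to-noise ratio* over horizon $K$ is
$$\Lambda=\max\Big\{1,\ \frac{\sqrt K}{\sigma}\sup_x\|\Psi(x)\|_F\Big\}.$$

Any upper bound on this ratio may be used in its place.

The trajectory law of a policy in the class can have relative entropy $\Lambda^2/2$ from that of the policy $\theta=0$. Importance sampling from the latter can therefore cost $e^{\Lambda^2}$, which is exponential in $K$. It also leaves a nonconvex optimization problem to solve. We show that exploration and optimization together cost only $e^{\tilde O(\Lambda)}$ at constant accuracy, where $\tilde O$ hides logarithms of $\Lambda$ and $K$.

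### 1.2 Related work

**Online control with nonlinear policies.** The closest work is Theorem 6.1 of Chen et al. (2021), whose constants are polynomial under the three restrictions above. Bhatia and Sridharan (2020) give nonconstructive regret bounds for general dynamics, and Xu (2026) aggregates general policies by exponential weights. Neither gives a polynomial-time method for networks. General nonconvex online learning relies on a global optimization oracle (Suggala and Netrapalli, 2020), which we do not use.

**Agnostic reinforcement learning.** Generic methods need exponentially many episodes in the horizon (Kearns et al., 1999). For general policy classes this is unavoidable (Jia et al., 2023; Krishnamurthy et al., 2025). Global guarantees for neural policy gradient assume approximability of value functions and bounded distribution mismatch (Wang et al., 2020; Agarwal et al., 2021). We assume neither.

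**Hardness.** Abbasi-Yadkori et al. (2013) embed parity learning in Markov decision processes with adversarial transitions. Minasyan et al. (2021) give evidence of hardness for linear state feedback on time-varying systems. Our reductions also use parity, and they identify the exponents.

**Techniques.** Several ingredients come from earlier work.

- Improper learning of nonconvex predictors by a polynomial lift is due to Shalev-Shwartz et al. (2011). Zhang et al. (2016) extend it to compositions.
- Our consistency constraints are those of the sequence form (Koller et al., 1996). Penalizing infeasible iterates is in the spirit of Cutkosky and Orabona (2018).
- Lemma 5.1 is the standard Bayesian mixture bound (Kakade and Ng, 2004); see Mourtada (2023) for its geometric counterpart. The resulting policy is parameter-space exploration (Sehnke et al., 2010).

The main new ingredient is Theorem 5.1, a representation of subexponential norm that remains valid when the observations depend arbitrarily on earlier inputs.

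## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant that may change between occurrences. For complex vectors, $w\cdot w'=\sum_i w_iw_i'$ without conjugation. We write $y_\pm=\max\{\pm y,0\}$.

### 2.1 Deep neural networks

We use the architecture of Chen et al. For a unit vector $x\in\mathbb R^p$, each of the $d$ output coordinates has its own network
$$x^0=A^{\rm in}x,\qquad x^h=\operatorname{ReLU}(\theta^hx^{h-1})\quad(h\le H),\qquad f_i(\theta[i];x)=a^\top x^H .$$
The width is $m$. The entries of $A^{\rm in}$ and $\theta^h$ are initialized from $\mathcal N(0,2/m)$, and those of $a$ from $\mathcal N(0,1)$. Only the $\theta^h$ vary. With $\theta_1$ denoting the initialization and $B\ge1$, let
$$\Theta=\{\theta:\ \|\theta[i]-\theta_1[i]\|_F\le B/\sqrt m\ \text{ for all } i\}.$$

The following estimates are established in the proof of Lemma 5.1 of Chen et al. (2021), following Gao et al. (2019).

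**Lemma 2.1.** Let $m$ exceed a fixed polynomial in $p,d,B,H$. With probability $1-O(H)e^{-\Omega(m^{2/3})}$, for all unit $x$, all $i$ and all $\theta\in\Theta$, we have $\|\nabla f_i(\theta_1[i];x)\|_F\le C_0H\sqrt m$ and
$$|f(\theta;x)-f(\theta_1;x)-\nabla f(\theta_1;x)(\theta-\theta_1)|\le\zeta:=\frac{CB^{4/3}H^{5/2}\sqrt{d\log m}}{m^{1/6}} .$$
Here $C_0$ is an absolute constant.

### 2.2 Online episodic control

An *episode* consists of measurable maps
$$x_k=X_k(v_1,\dots,v_{k-1})\quad(k\le K),\qquad c(v_1,\dots,v_K)\in[0,1].$$
At step $k$, the controller observes $x_k$ and applies $v_k\in\mathbb R^d$. For networks, observations are encoded as unit vectors. This model covers every time-varying nonlinear system with adversarial disturbances, whether fully or partially observed.

The adversary fixes $T$ episodes in advance and may know $\theta_1$. There are two feedback models.

- With **full information**, each episode is revealed after it is played, so that it can be simulated.
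- With **bandit feedback**, the learner sees only its own observations and its total cost.

The benchmark policy $\theta\in\Theta$ applies
$$v_k=b(x_k)+f(\theta;x_k)-f(\theta_1;x_k)+\sigma\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d),$$
with independent $\xi_k$. Here $b$ is any known baseline controller. Taking $b=f(\theta_1;\cdot)$ gives the networks of Chen et al., and $b=0$ gives centered networks. The noise belongs to the benchmark policy, and the learner's own inputs are applied exactly.

Let $J_t^\sigma(\theta)$ be the expected cost of this policy in episode $t$, and let $c_t$ be the learner's cost. Then
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^Tc_t-\inf_{\theta\in\Theta}\sum_{t=1}^TJ_t^\sigma(\theta).$$
Regret against an affine Gaussian class is defined in the same way.

Our upper bounds count real arithmetic operations, random samples, evaluations of $b$ and of revealed episodes, and evaluations of a few explicit scalar functions.

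### 2.3 Online convex optimization

Consider convex losses on the unit ball of a Hilbert space, with subgradients satisfying $\mathbb E\|g_t\|^2\le G^2$. Projected online gradient descent (OGD), started at $0$ with step size $1/(G\sqrt T)$, has expected regret at most $G\sqrt T$ against each fixed point of the ball (Zinkevich, 2003).

## 3 Deep nonlinear control: main result

**Theorem 3.1.** Suppose the event of Lemma 2.1 holds. For $\sigma>0$ and $\varepsilon\in(0,1)$, put
$$\Lambda=\max\Big\{1,\frac{C_0dBH\sqrt K}{\sigma}\Big\},\qquad \tau=2\sqrt{\log\frac{2000K}{\varepsilon}},\qquad R=\tau\Lambda .$$
On every sequence of episodes, Algorithm 1 attains
$$\mathrm{Regret}_T\le KM\sqrt T+\Big(\varepsilon+\frac{\zeta\sqrt K}{\sigma}\Big)T,$$
where
$$M=\begin{cases}\min\{e^{C\Lambda^2},\ e^{CR\log R}\}&\text{with full information},\\[2pt] \min\{e^{C(\Lambda^2+R)},\ \sqrt{K/\varepsilon}\;e^{CR\log R}\}&\text{with bandit feedback}.\end{cases}$$
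The running time is polynomial in $T,K,M,1/\varepsilon$ and the size of the network. The same statement holds with $\zeta=0$ for every affine Gaussian class of ratio at most $\Lambda$.

For fixed $K,d,B,H,\sigma$, take $\varepsilon=T^{-1/2}$ and $m=\tilde\Omega(T^3)$. The regret is then $O(\sqrt T)$ with full information and $\sqrt T\,e^{O(\sqrt{\log T})}$ with bandit feedback.

Alternatively, fix $\varepsilon,d,B,H,\sigma$ and let $K$ grow. Polynomial width and $\exp(O(\sqrt K\log^{3/2}K))$ episodes then give average regret $O(\varepsilon)$ in either model.

Letting $\sigma$ tend to zero gives a guarantee against deterministic controllers that tolerate small input perturbations.

**Corollary 3.1.** Fix $K,d,B,H,\Gamma$. Let $\sigma=(\log\log T)^2/\log T$ and $m\ge(\log T)^{13}$, and suppose the event of Lemma 2.1 holds. In either feedback model, a polynomial-time learner satisfies
$$\mathbb E\sum_tc_t\le\sum_tJ_t^0(\theta)+O\Big(\frac{T(\log\log T)^2}{\log T}\Big)$$
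for every $\theta\in\Theta$ that is *robust*, meaning that $J_t^\sigma(\theta)\le J_t^0(\theta)+\Gamma\sigma$ for all $t$.

## 4 From nonlinear control to online convex optimization

This section gives the reduction and, as a warmup, the bounds with exponent $\Lambda^2$. Here and in Section 5 we work with an affine Gaussian class.

**Trajectory densities.** Put $z_k=(v_k-b(x_k))/\sigma$ and $A_k=\Psi(x_k)/\sigma$. In a fixed episode, $A_k$ is a function of $z_1,\dots,z_{k-1}$, and $\|A_k\|_F^2\le\Lambda^2/K$.

For a history $h_k=(A_1,z_1,\dots,A_k,z_k)$, let $A$ and $z$ be the stacked matrices and inputs. For every $\theta\in\mathbb R^P$, the density of $z$ under policy $\theta$ is
$$p_\theta=(2\pi)^{-kd/2}e^{-|z-A\theta|^2/2}.$$
Write $\Sigma=A^\top A$, and let $s_\theta=A^\top(z-A\theta)$ be the score. Then $\operatorname{tr}\Sigma\le\Lambda^2$ and
$$p_{\theta+y}=p_\theta\exp\big(s_\theta\cdot y-\tfrac12y^\top\Sigma y\big).\tag{4.1}$$

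A *reference policy* draws $z_k$ from a positive density determined by $h_{k-1}$ and $A_k$. We write $q$ for the resulting density of $z$, and $\rho_\theta(h_k)=p_\theta/q$.

**Lifts.** Let $\mathcal F=\bigoplus_{j\ge0}(\mathbb R^P)^{\otimes j}$. For $|\theta|\le1$ and $w\in\mathbb C^P$, define
$$U_\theta=\big(2^{-(j+1)/2}\theta^{\otimes j}\big)_{j\ge0},\qquad \Phi(w)=\big(2^{(j+1)/2}w^{\otimes j}/j!\big)_{j\ge0}.$$
With the inner product extended bilinearly,
$$\|U_\theta\|\le1,\qquad\|\Phi(w)\|\le\sqrt2\,e^{\sqrt2|w|},\qquad\langle U_\theta,\Phi(w)\rangle=e^{w\cdot\theta}.\tag{4.2}$$

**Definition 4.1.** An *$(N,\delta)$-lift* is a reference policy together with a rule assigning to each history $h$ a random vector $Z(h)=\operatorname{Re}(\alpha\Phi(w))$, where $\alpha\in\mathbb C$ and $w\in\mathbb C^P$ are random. For every episode, every $k\le K$ and every $|\theta|\le1$, with $h_k$ drawn from the reference policy, we require
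$$\mathbb E\|Z(h_k)\|^2\le N^2,\qquad\mathbb E\rho_\theta(h_k)^2\le N^2,\qquad \mathbb E\Big|\mathbb E[\langle U_\theta,Z(h_k)\rangle\mid h_k]-\rho_\theta(h_k)\Big|\le\delta .$$

**Rounding.** Fix an integer $n$ and $\beta\in[0,1/2]$. For $U\in\mathcal F$, the controller $\mathrm{Run}(U)$ acts as follows at step $k$.

1. Observe $x_k$ and draw $n$ independent candidates $z_k^1,\dots,z_k^n$ from the reference policy.
2. For each extended history $h_k^i$, let $V_k^i$ be the average of $n$ fresh copies of $Z(h_k^i)$. Set $y_k^i=\langle U,V_k^i\rangle-\beta$.
3. Choose an index $I_k$ with probability proportional to $(y_k^i)_+$, or uniformly if these all vanish. Apply candidate $I_k$.

A *reference run* is the same procedure with every $I_k$ uniform. Its law does not depend on $U$. Given a reference run with cost $c$, write
$$V_k=V_k^{I_k},\qquad y_k=y_k^{I_k},\qquad \bar y_k=\frac1n\sum_iy_k^i,\qquad y_0=1-\beta,$$
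and define the convex function
$$\ell(U)=c\,\langle U,V_K\rangle+\sum_{k=1}^K\Big(|\bar y_k-y_{k-1}|+2(y_k)_-\Big).\tag{4.3}$$
The two penalties measure how far the weights are from a nonnegative martingale.

> **Algorithm 1: Nonlinear control by OCO.**
>
> **Input:** a lift, parameters $n$ and $\beta$, and an OCO algorithm on the unit ball of $\mathcal F$.
>
> For $t=1,\dots,T$, obtain $U_t$ from the OCO algorithm and proceed as follows.
>
> - *Full information* ($\beta=0$). Play $\mathrm{Run}(U_t)$. Then simulate one reference run on the revealed episode and pass its loss $\ell$ to the OCO algorithm.
> - *Bandit feedback* ($\beta>0$). With probability $\beta$, play a reference run and pass the loss $\ell/\beta$. Otherwise, play $\mathrm{Run}(U_t)$ and pass the zero loss.

**Theorem 4.1.** Use an $(N,\delta)$-lift, $n=\lceil(18KN/\varepsilon)^2\rceil$, and OGD. Suppose $\mathbb E(\beta-\rho_\theta(h_k))_+\le\nu$ under the reference policy, for all episodes, all $k$ and all $|\theta|\le1$. Then
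$$\mathrm{Regret}_T\le5KN\sqrt{T/\beta'}+(5K\delta+2K\nu+\varepsilon/3)\,T,$$
where $\beta'=1$ with full information and $\beta'=\beta$ with bandit feedback. For any other OCO algorithm, its expected regret replaces the first term.

**Proof structure.** The warmup has three components.

1. **Rounding:** the surrogate loss bounds the learner's cost (Lemma 4.1).
2. **Comparison:** the surrogate is nearly exact at benchmark policies (Lemma 4.2).
3. **Representation:** an exact lift exists (Lemma 4.3).

**Lemma 4.1.** For every episode and every $U$, playing a reference run with probability $\beta$ and $\mathrm{Run}(U)$ otherwise has expected cost at most $\mathbb E\ell(U)$.

**Lemma 4.2.** For every episode and every $|\theta|\le1$,
$$\mathbb E\ell(U_\theta)\le J^\sigma(\theta)+5K\delta+2K\nu+6KN/\sqrt n .$$

**Lemma 4.3.** Take $\theta=0$ as the reference policy, and let $Z=\operatorname{Re}\Phi(s_0-i\omega)$ with $\omega\sim\mathcal N(0,\Sigma)$. This is a $(2e^{8\Lambda^2},0)$-lift. For $\beta=e^{-R-\Lambda^2/2}$, one may take $\nu=\sqrt2e^{-\tau^2/4}$.

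The last assertion explains the bandit rate $T^{1/2+o(1)}$. Up to a small error, every benchmark policy already contains a $\beta$ fraction of the reference policy, so exploration at that rate is almost free.

## 5 A lift of subexponential norm

Fix $\tau\ge5$ and $R=\tau\Lambda$.

**Theorem 5.1.** There is an $(e^{CR\log R},\,110e^{-\tau^2/4})$-lift whose reference policy and pairs $(\alpha,w)$ can be sampled in polynomial time.

In Lemma 4.3, the frequency $\omega$ typically has norm at most about $\Lambda$. The factor $e^{\Theta(\Lambda^2)}$ comes from rare frequencies and scores of size $\Lambda^2$, which suggests cutting them off.

The difficulty is that $\Sigma$ depends on the trajectory. A cutoff therefore does not act as a convolution in $z$, and the usual smoothing estimates do not apply. We use a holomorphic cutoff, which lets us expand one and the same approximation about different parameters. We expand about a ridge estimate to bound the norm, and about a point near the benchmark to bound the error.

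**Proof structure.**

1. **Exploration:** one policy dominates the class up to a factor $e^\Lambda$ (Lemma 5.1).
2. **Cutoff:** high frequencies can be removed holomorphically (Lemma 5.2).
3. **Change of base point:** the approximation does not depend on the point of expansion (Lemma 5.3).

**Lemma 5.1.** Let $r>0$, $\lambda=\Lambda/r$, and $\bar p=\mathbb E_{\vartheta\sim\mathcal N(\theta_0,I/\lambda)}\,p_\vartheta$. On every history,
$$\bar p=\det(I+\Sigma/\lambda)^{-1/2}\max_\vartheta p_\vartheta e^{-\lambda|\vartheta-\theta_0|^2/2},\qquad\sup_{|\theta-\theta_0|\le r}p_\theta\le e^{r\Lambda}\bar p .$$

**Lemma 5.2.** There is an explicit entire function $\chi:\mathbb C^P\to\mathbb C$ such that, for real $\omega,\eta$ with $|\eta|\le R$:

- (a) $|\chi(\omega+i\eta)|\le20$;
- (b) $|1-\chi(\omega+i\eta)|\le20e^{-\tau^2/4}$ if $|\omega|\le R$;
- (c) $|\chi(\omega+i\eta)|\,e^{\sqrt2|\omega|}\le e^{CR\log R}$.

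**Lemma 5.3.** Fix a history and $\theta$. The quantity
$$\tilde p_\theta=p_\vartheta\;\mathbb E_{\omega\sim\mathcal N(0,\Sigma)}\Big[e^{(s_\vartheta-i\omega)\cdot(\theta-\vartheta)}\,\chi(\omega+is_\vartheta)\Big]\tag{5.1}$$
is the same for all $\vartheta\in\mathbb R^P$ with $|s_\vartheta|\le R$.

## 6 Lower bounds

The lower bounds use centered networks ($b=0$) with $H=1$. The learner is given the initialization, and regret is also averaged over it. The input dimension is $O(n)$, and the width may be any number exceeding a fixed polynomial in $n,B,d$ and, where it appears, $1/\varepsilon$. In this section and Appendix D, $n$ denotes the size of the hard instance.

**Theorem 6.1.** Let $n=\lfloor B\sqrt K/(20\sigma)\rfloor$ and suppose $1\le n\le K$. If $T\le e^{dn/8}/10$, then every bandit learner has regret at least $T/2$ on some sequence consisting of a single repeated episode.

Since $dn=\Theta(\Lambda)$, the exponent in Theorem 3.1 is optimal up to logarithms, jointly in $d,B,K$ and $\sigma$ over this range.

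With full information, the obstacle is computational. A noisy parity sample with secret $a^\star\in\{0,1\}^n$ is a pair $(a,y)$, where $a$ is uniform in $\{0,1\}^n$ and $y=(-1)^{a\cdot a^\star}$ is flipped independently with probability $1/4$.

**Assumption 1.** For every $\gamma>0$ and all large $n$, no randomized algorithm running in time $2^{n^{1-\gamma}}$ distinguishes noisy parity samples with a uniform secret from uniform pairs with advantage $1/3$.

The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003). In the next two theorems, learners are ordinary randomized algorithms, and their running time is counted as at least $T+K+m$.

**Theorem 6.2.** Suppose Assumption 1 holds. Let $d=1$, $\varepsilon\le10^{-3}$, and
$$n=\Big\lfloor\frac{B\sqrt K}{7\sigma}\sqrt{\log(1/\varepsilon)}\Big\rfloor .$$
For every $\gamma>0$ and all large $n$, a full-information learner with regret at most $\varepsilon T$ on all sequences needs running time at least $\varepsilon\,2^{n^{1-\gamma}}$.

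This also shows that the constant in front of $\sqrt T$ is nearly optimal. Take $B=\sigma=1$ and $\log(1/\varepsilon)=\Lambda^{2-a}$ for a small $a>0$, so that $n=\Theta(\Lambda^{2-a/2})$. Setting $T=\lceil M/\varepsilon\rceil^2$ shows that polynomial-time regret $M\sqrt T$ requires $M\ge\exp(\Lambda^{2-o(1)})$.

**Theorem 6.3.** Suppose Assumption 1 holds, and let $\sigma=0$, $K=2$ and $d=B=1$. Consider the fully observed system
$$x_{k+1}=e_2v_k+w_k,\qquad |x_1|,|w_k|\le1,$$
with convex cost $|v_2-y|/2$, where $y\in\{\pm1\}$ is revealed after the episode. The network reads $x_k/|x_k|$. For every $\gamma>0$ and all large $T$, every polynomial-time learner has regret at least
$$T/(\log T)^{1+\gamma}$$
on some such sequence, with $p$ and $m$ polylogarithmic in $T$. This remains true if costs are truncated at $1$ and the benchmark is restricted to robust controllers with $\Gamma=O(1)$.

This system satisfies all the control assumptions of Chen et al. (2021). Replacing disturbance feedback by state feedback is thus enough to make the number of episodes for average regret $\varepsilon$ nearly exponential in $1/\varepsilon$, for polynomial-time learners.

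## 7 Conclusion and future work

Competing with wide neural state-feedback policies reduces to online convex optimization, whatever the dynamics and bounded costs may be. The price is governed by the signal-to-noise ratio of the class, and it is exponential in roughly the square root of the horizon.

Several questions remain. Can the factor $\log R$ be removed from the exponent? Can the learner itself be a memoryless network? Which structural properties of a system make the agnostic problem polynomial in the horizon?

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
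- K. Bhatia, K. Sridharan. Online learning with dynamics: a minimax perspective. arXiv:2012.01705, 2020.
- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- X. Chen, E. Minasyan, J. Lee, E. Hazan. Provable regret bounds for deep online learning and control. arXiv:2110.07807, 2021.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. Lee. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
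- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. Games and Economic Behavior, 1996.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan. Online control of unknown time-varying dynamical systems. NeurIPS, 2021.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- F. Sehnke, C. Osendorfer, T. Rückstieß, A. Graves, J. Peters, J. Schmidhuber. Parameter-exploring policy gradients. Neural Networks, 2010.
- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM Journal on Computing, 2011.
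- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods: global optimality and rates of convergence. ICLR, 2020.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
- Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proofs for Section 3

**Proof of Theorem 3.1.** First consider an affine class. The choice of $\tau$ gives $\tau\ge5$ and $e^{-\tau^2/4}=\varepsilon/(2000K)$. Both lifts therefore satisfy $5K\delta\le\varepsilon/3$.

With full information, $\beta=\nu=0$. With bandit feedback, use either the lift and the $\beta$ of Lemma 4.3, or the lift of Theorem 5.1 with $\beta=\nu=\varepsilon/(6K)$. In each case $2K\nu\le\varepsilon/3$. Theorem 4.1, applied with the better lift, gives the stated bound.

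For the running time, note that
$$\langle\Phi(w),\Phi(w')\rangle=\sum_{j\ge0}\frac{2^{j+1}(w\cdot w')^j}{(j!)^2},\qquad \operatorname{Re}(\alpha\Phi(w))=\tfrac12\big(\alpha\Phi(w)+\bar\alpha\Phi(\bar w)\big).$$
Each OGD iterate is a linear combination of at most $TKn^2$ sampled vectors. Projection onto the unit ball is a rescaling. All operations thus reduce to polynomially many evaluations of this scalar series.

For networks, put $\Psi(x)=B\sqrt{d/m}\,\nabla f(\theta_1;x)$. The rescaled parameter $(\theta-\theta_1)/(B\sqrt{d/m})$ lies in the unit ball. By Lemma 2.1, $\|\Psi(x)\|_F\le C_0dBH$, and the means of each network policy and its affine counterpart differ by at most $\zeta$.

The chain rule bounds the relative entropy between their trajectory laws by $K\zeta^2/(2\sigma^2)$. By Pinsker's inequality, their expected costs differ by at most $\zeta\sqrt K/\sigma$. ∎

**Proof of Corollary 3.1.** Take $\varepsilon=1/\log T$. Then $R=O(\log T/(\log\log T)^{3/2})$, so $M=T^{o(1)}$ in both models. The width condition gives $\zeta/\sigma=O(1/\log T)$. Apply Theorem 3.1 and add $\Gamma\sigma T$. ∎

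## Appendix B. Proofs for Section 4

**Proof of Theorem 4.1.** Let $\hat\ell_t$ be the loss passed to the OCO algorithm, and let $\bar\ell_t$ be the expectation of (4.3) in episode $t$. Given the past, $U_t$ is fixed and $\hat\ell_t$ has mean $\bar\ell_t$.

Every subgradient of (4.3) has norm at most
$$\|V_K\|+\sum_{k=1}^K\Big(\Big\|\frac1n\sum_iV_k^i\Big\|+\|V_{k-1}\|+2\|V_k\|\Big),\qquad V_0=0 .$$
By Minkowski's inequality, this has $L^2$ norm at most $5KN$. The subgradients of $\hat\ell_t$ thus have second moment at most $(5KN)^2/\beta'$. Lemma 4.1 and the OGD bound give, for each $|\theta|\le1$,
$$\mathbb E\sum_tc_t\le\mathbb E\sum_t\bar\ell_t(U_t)\le\sum_t\bar\ell_t(U_\theta)+5KN\sqrt{T/\beta'} .$$
Lemma 4.2 and the choice of $n$ finish the proof. ∎

**Proof of Lemma 4.1.** All expectations are under a reference run. Let $m_k=\frac1n\sum_i(y_k^i)_+$. Put $r_k=(y_k)_+/m_k$, with $r_k=1$ if $m_k=0$.

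The two kinds of run differ only in how they select indices. Hence the likelihood ratio of $\mathrm{Run}(U)$ to the reference run is $\prod_kr_k$. With $L_k=(1-\beta)\prod_{j\le k}r_j$, the cost to be bounded is
$$\mathbb E[c(\beta+L_K)]\le\mathbb E[c\langle U,V_K\rangle]+\mathbb E|L_K-y_K| .$$

We have $L_k-(y_k)_+=r_k(L_{k-1}-m_k)$, and $r_k$ averages to $1$ over the choice of $I_k$. Therefore
$$\mathbb E|L_k-(y_k)_+|=\mathbb E|L_{k-1}-m_k| .$$
Also, $m_k-\bar y_k$ is nonnegative and has expectation $\mathbb E(y_k)_-$. The triangle inequality now gives
$$\mathbb E|L_k-y_k|\le\mathbb E|L_{k-1}-y_{k-1}|+\mathbb E|y_{k-1}-\bar y_k|+2\,\mathbb E(y_k)_- .$$
Sum over $k$, using $L_0=y_0$. ∎

**Proof of Lemma 4.2.** In a reference run, every candidate history, including the selected one, has density $q$. Averaging $n$ copies of $Z$ gives
$$\mathbb E|\langle U_\theta,V_k^i\rangle-\rho_\theta(h_k^i)|\le\delta':=\delta+N/\sqrt n .$$
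Since $\mathbb E[c\,\rho_\theta(h_K)]=J^\sigma(\theta)$, the first term of (4.3) has mean at most $J^\sigma(\theta)+\delta'$.

Given $h_{k-1}$, the variables $\rho_\theta(h_k^i)$ are independent with mean $\rho_\theta(h_{k-1})$, where $\rho_\theta(h_0)=1$. Their second moments are at most $N^2$ on average, so
$$\mathbb E|\bar y_k-y_{k-1}|\le2\delta'+N/\sqrt n .$$
Finally, $\mathbb E(y_k)_-\le\delta'+\nu$. The total excess is at most $(4K+1)\delta'+KN/\sqrt n+2K\nu$, which implies the claim. ∎

**Proof of Lemma 4.3.** By (4.1) and the Gaussian characteristic function,
$$\rho_\theta=e^{s_0\cdot\theta-\theta^\top\Sigma\theta/2}=\mathbb E_\omega e^{(s_0-i\omega)\cdot\theta}.$$
So $\delta=0$. Using (4.2), the inequality $2\sqrt2u\le8\Lambda^2+u^2/(4\Lambda^2)$, and Lemma B.1 below twice, we get
$$\mathbb E\|Z\|^2\le2\,\mathbb Ee^{2\sqrt2(|s_0|+|\omega|)}\le4e^{16\Lambda^2}.$$
Jensen's inequality gives the same bound for $\mathbb E\rho_\theta^2$.

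Lastly, $\rho_\theta\ge e^{-|s_0|-\Lambda^2/2}$. Thus $\mathbb E(\beta-\rho_\theta)_+\le\Pr(|s_0|>R)\le\sqrt2e^{-\tau^2/4}$. ∎

### B.1 Auxiliary lemma

**Lemma B.1.** For any $\theta\in\mathbb R^P$ and a history drawn from $p_\theta$, we have $\mathbb Ee^{|s_\theta|^2/(4\Lambda^2)}\le\sqrt2$. For every fixed history, the same bound holds for $\omega\sim\mathcal N(0,\Sigma)$.

**Proof.** Let $F_u(s)=u^{-1/2}e^{|s|^2/(2u)}$. If $Y\sim\mathcal N(0,S)$ and $\operatorname{tr}S\le a<u$, then
$$\mathbb EF_u(s+Y)=u^{-1/2}\det(I-S/u)^{-1/2}e^{s^\top(uI-S)^{-1}s/2}\le F_{u-a}(s),$$
because $\det(I-S/u)\ge1-a/u$ and $S\preceq aI$.

Under $p_\theta$, the score is $\sum_jA_j^\top\xi_j$. Its increments are conditionally Gaussian, with covariance of trace at most $\Lambda^2/K$. Apply the inequality backward in time, starting from $u=2\Lambda^2$. This gives $\mathbb EF_{2\Lambda^2}(s_\theta)\le1/\Lambda$, which is the claim. For $\omega$, apply it once with $a=\Lambda^2$. ∎

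## Appendix C. Proofs for Section 5

**Proof of Theorem 5.1.**

*Construction.* Let $q=\mathbb E_{\vartheta\sim\mathcal N(0,I/\Lambda)}\,p_\vartheta$, and define the ridge estimate $\hat\theta=(\Sigma+\Lambda I)^{-1}A^\top z$. The density $q$ is generated by a reference policy. At each step, draw $\vartheta$ from the current posterior $\mathcal N(\hat\theta,(\Sigma+\Lambda I)^{-1})$, and then draw $z_k\sim\mathcal N(A_k\vartheta,I)$.

By Lemma 5.1 with $r=1$, we have $\rho_\theta\le e^\Lambda$ for $|\theta|\le1$, and
$$s_{\hat\theta}=\Lambda\hat\theta,\qquad p_{\hat\theta}=q\,D\,e^{\Lambda|\hat\theta|^2/2},\qquad D:=\det(I+\Sigma/\Lambda)^{1/2}\le e^{\Lambda/2}.\tag{C.1}$$

If $|\hat\theta|>\tau$, set $Z=0$. Otherwise draw $\omega\sim\mathcal N(0,\Sigma)$ and set
$$w=\Lambda\hat\theta-i\omega,\qquad\alpha=D\,e^{-\Lambda|\hat\theta|^2/2+i\omega\cdot\hat\theta}\,\chi(\omega+i\Lambda\hat\theta).$$
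In this case $|s_{\hat\theta}|\le R$. Formula (5.1) at $\vartheta=\hat\theta$, together with (C.1), gives
$$\mathbb E[\langle U_\theta,Z\rangle\mid h]=\operatorname{Re}\tilde p_\theta/q .$$

*Norm.* We have $|w|\le R+|\omega|$ and $|\alpha|\le e^{\Lambda/2}|\chi(\omega+i\Lambda\hat\theta)|$. By (4.2) and Lemma 5.2(c), $\|Z\|\le e^{CR\log R}$ always.

*Error.* Fix $|\theta|\le1$ and write $\epsilon_0=e^{-\tau^2/4}$. The error in Definition 4.1 is at most
$$\int_{|\hat\theta|>\tau}p_\theta\,dz+\int_{|\hat\theta|\le\tau}|\tilde p_\theta-p_\theta|\,dz .$$
We split the histories into three cases.

**Case 1: $|\hat\theta|>\tau$.** By (4.1) and (C.1),
$$p_\theta\le p_{\hat\theta}\,e^{\Lambda\hat\theta\cdot(\theta-\hat\theta)}\le q\exp\Big(\Lambda\big(\tfrac12+|\hat\theta|-\tfrac12|\hat\theta|^2\big)\Big)\le\epsilon_0\,q,$$
since $\tau\ge5$ and $\Lambda\ge1$. This case contributes at most $\epsilon_0$.

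**Case 2: $|\hat\theta|\le\tau$ and $|s_\theta|\le R$.** Take $\vartheta=\theta$ in (5.1). Then $\tilde p_\theta=p_\theta\,\mathbb E\chi(\omega+is_\theta)$. By Lemma B.1, $\Pr(|\omega|>R)\le\sqrt2\epsilon_0$. Parts (a) and (b) of Lemma 5.2 give
$$|\tilde p_\theta-p_\theta|\le(20+21\sqrt2)\,\epsilon_0\,p_\theta .$$
This case contributes at most $50\epsilon_0$.

**Case 3: $|\hat\theta|\le\tau$ and $|s_\theta|>R$.** By Lemma B.1, these histories have $p_\theta$-mass at most $\sqrt2\epsilon_0$. It remains to integrate $|\tilde p_\theta|$ over them.

Let $\vartheta$ maximize $p_\vartheta e^{-R|\vartheta-\theta|}$ over $\mathbb R^P$. A maximizer exists because $p_\vartheta$ is continuous and bounded, and it differs from $\theta$ because $|s_\theta|>R$. The first-order condition is
$$s_\vartheta=R\,\frac{\vartheta-\theta}{|\vartheta-\theta|}.$$
Thus $\vartheta$ is an admissible base point in (5.1), and Lemma 5.2(a) gives
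$$|\tilde p_\theta|\le20\sup_yp_{\theta+y}e^{-R|y|}.\tag{C.2}$$

Put $r_0=R/(2\Lambda^2)$. For $|y|\le r_0$, equation (4.1) and $|s_\theta|>R$ imply
$$p_{\theta+y}e^{-R|y|}\le p_\theta\,e^{r_0(|s_\theta|-R)}\le p_\theta\,e^{(|s_\theta|^2-R^2)/(4\Lambda^2)} .$$
By Lemma B.1, the right side integrates to at most $\sqrt2\epsilon_0$.

For $j\ge1$, consider the shell $jr_0\le|y|\le(j+1)r_0$. Apply Lemma 5.1 with center $\theta$ and radius $(j+1)r_0$. Since $\bar p$ is a probability density,
$$\int\sup_{y\in\text{shell}}p_{\theta+y}e^{-R|y|}\,dz\le e^{-jr_0R+(j+1)r_0\Lambda}=e^{-j\tau^2/2+(j+1)\tau/2}\le\epsilon_0^{\,j}.$$
These terms sum to at most $1.01\epsilon_0$. By (C.2), Case 3 contributes at most
$$\big(\sqrt2+20(\sqrt2+1.01)\big)\epsilon_0\le50\epsilon_0 .$$

The three cases together contribute less than $110\epsilon_0$. ∎

**Proof of Lemma 5.1.** For a fixed history, $\log p_\vartheta-\lambda|\vartheta-\theta_0|^2/2$ is quadratic in $\vartheta$, with Hessian $-(\Sigma+\lambda I)$. Gaussian integration gives the identity. Since $\log\det(I+\Sigma/\lambda)\le\Lambda^2/\lambda$, every $\theta$ in the ball satisfies
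$$p_\theta\le\bar p\,\exp\Big(\frac{\Lambda^2}{2\lambda}+\frac{\lambda r^2}2\Big)=e^{r\Lambda}\bar p .\qquad∎$$

**Proof of Lemma 5.2.** Let $\kappa(u)=e^{-\cosh u}/\int_{\mathbb R}e^{-\cosh x}dx$ and $W=1+2\log\tau$. Define
$$\psi(u)=\int_{-W}^W\kappa(u-x)\,dx,\qquad\chi(w)=\psi\big(\sqrt{w\cdot w}/R\big).$$
The function $\psi$ is even and entire, so $\chi$ is well defined and entire.

The normalizing integral is at least $2e^{-\cosh1}>0.4$. For $|y|\le1$, we have $\operatorname{Re}\cosh(x+iy)\ge e^{|x|}/4$. Hence, for $a\ge0$,
$$\int_a^\infty|\kappa(\pm x+iy)|\,dx\le10\exp(-e^a/4).$$
By Cauchy's theorem, $\int_{\mathbb R}\kappa(x+iy)\,dx=1$. It follows that on the strip $|y|\le1$ we have $|\psi|\le20$ and
$$|1-\psi(x+iy)|\le20\exp(-e^{W-|x|}/4)\quad\text{for }|x|\le W,$$
$$|\psi(x+iy)|\le10\exp(-e^{|x|-W}/4)\quad\text{for }|x|\ge W.$$

For $w=\omega+i\eta$, write $\sqrt{w\cdot w}=R(x+iy)$. Then
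$$R^2(x^2-y^2)=|\omega|^2-|\eta|^2,\qquad R^2(x^2+y^2)=|w\cdot w|\le|\omega|^2+|\eta|^2 .$$
When $|\eta|\le R$, these imply $|y|\le1$ and $|\omega|/R-1\le|x|\le|\omega|/R$. This proves (a). It also proves (b), since $e^{W-1}=\tau^2$.

For (c), note that $W\le1+2\log R$. If $|\omega|\le R(W+1)$, use (a). Otherwise write $|\omega|=R(W+1+u)$ with $u>0$. Then $|\chi(w)|\le10\exp(-e^u/4)$, and
$$\sqrt2Ru-e^u/4\le\sqrt2R\log(4\sqrt2R).\qquad∎$$

**Proof of Lemma 5.3.** Consider the entire function on $\mathbb C^{kd}$
$$F(u)=(2\pi)^{-kd}\exp\big(-\tfrac12u\cdot u+iu\cdot(z-A\theta)\big)\,\chi(A^\top u).$$
The set $E=\{\eta\in\mathbb R^{kd}:|A^\top\eta|\le R\}$ is convex. By Lemma 5.2(a), $F(g+i\eta)$ has Gaussian decay in $g$, uniformly for $\eta$ on any segment in $E$. Apply Cauchy's theorem in the direction of the segment and integrate over the orthogonal directions. This shows that $\int_{\mathbb R^{kd}}F(g+i\eta)\,dg$ is constant on $E$.

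If $|s_\vartheta|\le R$, then $\eta=z-A\vartheta$ lies in $E$, and $A^\top\eta=s_\vartheta$. At $u=g+i\eta$, the exponent in $F$ equals
$$-\tfrac12|g|^2-\tfrac12|\eta|^2+(s_\vartheta-iA^\top g)\cdot(\theta-\vartheta).$$
With $\omega=A^\top g$, the integral is exactly (5.1). ∎

## Appendix D. Proofs for Section 6

For a measurable $g:\mathbb R^p\to\mathbb R^p$ that satisfies $|g|\le1$ and is invariant under positive scaling, define
$$F_g(x)=\mathbb E_{w\sim\mathcal N(0,I)}\big[\mathbf 1\{w\cdot x>0\}\,g(w)\cdot x\big].$$
For constant $g$, this equals $g\cdot x/2$. Lemma D.1 below shows that the benchmark networks approximate $BF_g$.

**Proof of Theorem 6.1.** Draw $S\in\{\pm1\}^{d\times n}$ uniformly. The episode presents each observation $e_1,\dots,e_n$ for $\lfloor K/n\rfloor$ steps, and ignores any remaining steps. Let $\hat S_{ij}$ be the sign of the average of input coordinate $i$ during block $j$. The cost is $0$ if $\hat S$ agrees with $S$ on at least three quarters of the entries, and $1$ otherwise.

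For output coordinate $i$, apply Lemma D.1 with the constant $g=S_{i,\cdot}/\sqrt n$ and $\eta=B/(4\sqrt n)$. With probability at least $0.99$, some benchmark network has, for all $i,j$, output of sign $S_{ij}$ and magnitude at least $B/(4\sqrt n)$.

The averaged noise has standard deviation at most $\sigma\sqrt{2n/K}$, which is smaller than this magnitude by a factor of at least $3.5$. Each sign is therefore wrong with probability less than $0.003$. By Markov's inequality, this network has expected cost at most $0.012$.

A guess independent of $S$ has cost $0$ with probability at most $e^{-dn/8}$, by Hoeffding's inequality. Until its first success, the learner behaves as it would if all costs were $1$. A union bound shows that it pays $T$ with probability at least $0.9$. Its regret averaged over $S$ is thus at least $(0.9-0.022)T$, so some fixed $S$ proves the theorem. ∎

**Proof of Theorem 6.2.** Given $(a,y)$, present the unit vector $x=(a,\mathbf 1-a)/\sqrt n$ at all $K$ steps. With $\bar v=\frac1K\sum_kv_k$, charge
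$$c=\tfrac12\big(1-y\cos(2\pi n\bar v/B)\big).$$

Apply Lemma D.1 with the constant $g=(a^\star,0)/\sqrt n$, accuracy $\eta=B/(6n)$, and failure probability $\varepsilon$. The resulting network has output within $\eta$ of $Bj/(2n)$, where $j=a\cdot a^\star$. Since $\bar v$ is Gaussian with variance $\sigma^2/K$,
$$(-1)^j\,\mathbb E\cos(2\pi n\bar v/B)\ge\tfrac12\exp\Big(-\frac{2\pi^2n^2\sigma^2}{B^2K}\Big)\ge\tfrac12\sqrt\varepsilon .$$
On noisy parity samples, its expected cost is at most $\frac12-\sqrt\varepsilon/8$. Including the failure probability, the benchmark cost is at most $\frac12-\sqrt\varepsilon/8+\varepsilon\le\frac12-2\varepsilon$.

By Lemma D.2, a learner with running time $\mathcal T$ yields a distinguisher with running time $(\mathcal T/\varepsilon)^{O(1)}$. Assumption 1, applied with $\gamma/2$, gives the claim. ∎

**Proof of Theorem 6.3.** Let $n=\lceil(\log T)^{1+\gamma/2}\rceil$ and $p=2n+2$. Given $(a,y)$, set
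$$x_1=(0,0,a,\mathbf 1-a)/\sqrt n,\qquad w_1=e_1,$$
so that $x_2=e_1+v_1e_2$.

Choose a piecewise linear function $G$, supported in $[-1,1]$, with Lipschitz constant $1/(4\pi)$ and
$$G\Big(\frac j{4n}\Big)=\frac{(-1)^j}{32\pi n},\qquad j=0,\dots,n .$$
For $w\in\mathbb R^p$, put $u(w)=-(w\cdot e_1)/(w\cdot e_2)$ and define
$$g(w)=\frac{(0,0,a^\star,0)}{2\sqrt n}+\pi\big(1+u(w)^2\big)\,G'(u(w))\,\mathbf 1\{w\cdot e_2>0\}\,e_1 .$$
Each summand has norm at most $1/2$. Given $w\cdot e_2>0$, the variable $u(w)$ is standard Cauchy. Consequently,
$$F_g(x_1)=\frac{a\cdot a^\star}{4n},\qquad F_g\Big(\frac{e_1+ve_2}{\sqrt{1+v^2}}\Big)=\frac{G(v)}{2\sqrt{1+v^2}} .$$

Apply Lemma D.1 with failure probability $1/2$ and with $\eta$ a sufficiently small constant multiple of $1/n$. The resulting controller writes an approximation of $a\cdot a^\star/(4n)$ into the state at the first step. At the second step it reads off the parity:
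$$(-1)^{a\cdot a^\star}v_2\ge\frac1{250n},\qquad|v_2|\le1 .$$
For $|v_2|\le1$, the cost equals $(1-yv_2)/2$. Its expectation on noisy parity samples is therefore at most $\frac12-\frac1{1000n}$.

If the approximation fails, use the zero controller, whose cost is $1/2$. Lemma D.2 then applies with $\varepsilon=1/(4000n)$, which exceeds $(\log T)^{-1-\gamma}$ for large $T$.

A learner violating the theorem would thus yield a distinguisher running in time $\operatorname{poly}(T)=2^{O(n^{1/(1+\gamma/2)})}$, contradicting Assumption 1.

The argument is unchanged when costs are truncated. Finally, $G(v)/\sqrt{1+v^2}$ is $O(1)$-Lipschitz, so input noise of scale $\sigma$ changes the expected cost of either controller by $O(\sigma+\eta)$. At the scale of Corollary 3.1 we have $\eta\le\sigma$, so both controllers are robust. ∎

### D.1 Auxiliary lemmas

The first lemma is a standard tangent-feature construction; compare Ji and Telgarsky (2020).

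**Lemma D.1.** Let $H=d=1$, and fix $g$ as above and $\eta,\delta>0$. If $m\ge\operatorname{poly}(p,B,1/\eta,1/\delta)$, then with probability at least $1-\delta$ some $\theta\in\Theta$ satisfies
$$\sup_{|x|=1}|f(\theta;x)-f(\theta_1;x)-BF_g(x)|\le\eta .$$

**Proof.** Write $E=A^{\rm in}$, and let $w_r=E^\top\theta_{1,r}$, where $\theta_{1,r}$ is row $r$ of the initialization. Perturb that row by
$$\Delta_r=\frac Bm\,a_r\,E(E^\top E)^{-1}g(w_r).$$
With high probability, $|a|^2\le1.5m$ and $E^\top E\succeq1.5I$. Then $\|\Delta\|_F\le B/\sqrt m$. By Lemma 2.1, the change in the output is uniformly within $\zeta$ of
$$\frac Bm\sum_{r=1}^ma_r^2\,\mathbf 1\{w_r\cdot x>0\}\,g(w_r)\cdot x .$$

Given $E$, the pairs $(a_r,w_r)$ are independent and identically distributed. The direction of $w_r$ is that of a sample from $\mathcal N(0,E^\top E/2)$. Outside an event of probability $\delta/4$, this Gaussian is within total variation distance $\operatorname{poly}(p,1/\delta)/\sqrt m$ of $\mathcal N(0,I)$. The conditional mean of the sum is then uniformly within $B\operatorname{poly}(p,1/\delta)/\sqrt m$ of $BF_g$.

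For each coordinate of $g$, apply the VC maximal inequality for halfspaces with the square-integrable envelope $a_r^2$. It bounds the expected uniform deviation of the corresponding empirical average by $O(\sqrt{p/m})$. Summing over coordinates and applying Markov's inequality completes the proof. ∎

**Lemma D.2.** Suppose an episode can be built and simulated efficiently from each pair $(a,y)$, with the following properties.

1. Its observations do not depend on $y$.
2. For every input sequence, $\min\{c,1\}$ averages to at least $1/2$ over $y\in\{\pm1\}$.
3. For every secret, some benchmark policy, chosen as a function of the secret and the initialization, has expected cost at most $1/2-2\varepsilon$ on noisy parity samples.

Then a full-information learner with regret at most $\varepsilon T$ and running time $\mathcal T$ yields a distinguisher for noisy parity with running time $(\mathcal T/\varepsilon)^{O(1)}$.

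**Proof.** Draw an initialization, run the learner on episodes built from $T$ fresh samples, and record its average truncated cost. This statistic lies in $[0,1]$.

For uniform pairs, the learner's inputs in each episode are independent of that episode's label, so the mean of the statistic is at least $1/2$. For noisy parity samples, the regret bound and property 3 make the mean at most $1/2-\varepsilon$, for every secret. By Hoeffding's inequality, $O(\varepsilon^{-2})$ independent repetitions distinguish the two cases. ∎
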